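\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Stable Gaussian Process Ordinary Differential Equations:\\ long-time guarantees from a single trajectory, without hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differential equation inferred from one trajectory can be accurate on every fixed time window and still have the wrong long-time behaviour. We show that the Gaussian Process Ordinary Differential Equation model can learn an attracting cycle as a repelling one, however many data are supplied, and even after projection onto a sphere. We then give two closed-form deterministic models with guarantees for all time. The first adds to the posterior mean a drift built from the posterior variance and the matrix logarithm of the gradient covariance. Whenever the true attractor is exponentially stable, whatever its geometry and internal dynamics, the forecast is attracted to within a multiple of the regression error of it and stays there forever. For hyperbolic attractors and sufficiently smooth kernels, the orbit structure and the physical measure are also recovered. The second model normalises the kernel so that a probability density is conserved exactly. Its infinite-time statistics converge in probability to the true ones for every bounded ergodic system with Lipschitz drift. This needs no hyperbolicity, mixing or statistical stability. Neither model uses Jacobians or data off the observed trajectory.
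\end{abstract}

\section{Introduction}
This paper aims to determine when an ordinary differential equation (ODE) inferred from a single trajectory can be trusted after its forecast has separated from the truth. A Digital Shadow that runs for a long time should keep producing states that the real system can take, and should visit them with the right frequencies. Short-time accuracy implies neither property. The data constrain the drift on the attractor, whereas stability is decided by the drift next to it. Moreover, long-time averages may change discontinuously with the drift.

Padula, Girfoglio and Rozza \cite{PGR} infer the drift by Gaussian Process (GP) regression, and study the convergence of the resulting GPRODE model on a fixed window. They identify long-time instability as its weakness and address it by projecting onto a sphere. Other remedies in reduced-order modelling include trapping regions \cite{Kap}, linear damping \cite{Linot}, imposed dissipativity \cite{Li} and a force directed towards the data \cite{PCP}. These devices aim at keeping the forecast bounded or near the data. They do not come with a proof that the attractor or its statistics are recovered.

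The rigorous results known to us rely on hyperbolicity or structural stability. For hyperbolic maps, \cite{PYC} obtains correct statistics by assuming that the learned map is $C^1$-close to the true one along its orbits and that shadowing orbits are typical. For structurally stable systems, \cite{HHD} proves that a network with conjugate dynamics exists. Finite-state models of hyperbolic systems are constructed in \cite{Poggi}. Closeness in $C^1$ cannot be expected in general, since one trajectory need not identify the drift \cite{Shu} and fitted models have spurious Lyapunov exponents \cite{STY}.

We introduce two models that avoid these hypotheses. The stabilised GPRODE model (SGPRODE) restores the stability of \emph{every exponentially stable attractor}, with no loss in the order of accuracy (Theorem~\ref{thm:stab}). The attractor may be fractal and may lie in an unknown submanifold, and its dynamics need not be hyperbolic. The conservative kernel ODE (CKODE) recovers the infinite-time statistics of \emph{every bounded ergodic system} (Theorem~\ref{thm:clim}). This includes systems whose statistics are destroyed by arbitrarily small smooth perturbations. Theorem~\ref{thm:neg} shows that the unmodified model has neither property.

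Several ingredients have precedents. Descending the GP variance was proposed as a stabilising heuristic in robotics \cite{ILoSA}; the logarithmic gain and the stability proof are our contribution. The CKODE drift is a Nadaraya--Watson estimator \cite{Nad,Wat}, and related kernel-weighted ODEs appear in \cite{Lim}. Its conservation law is the standard mollification of a continuity equation \cite[Section 8.1]{AGS}. The averaging argument that we apply to it is borrowed from quantum ergodicity \cite{Zel}.

Section 2 defines the models, Section 3 applies the results, and Section 4 concludes. The formal statements and proofs are in Appendices A--C. Table~\ref{tab} collects the notation.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$f,\ \phi_t,\ L_f$ & True drift on $\R^m$, its flow and its Lipschitz constant\\
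$X(t),\ B,\ \Lambda$ & Observed trajectory ($t\ge0$), its closure and its $\omega$-limit set\\
$\alpha$ & Limit of the time averages of $X$\\
$\Delta_N,\ T_N=N\Delta_N$ & Sampling step and length of the record\\
$\mu_N,\ \sigma_N^2,\ S_N$ & Posterior mean, variance and gradient covariance\\
$\delta_N=\Delta_N+\sup_B\sigma_N$ & Regression error scale\\
$F_N,\ E(t)$ & SGPRODE drift and forecast\\
$u_N,\ p_N,\ Y(t)$ & CKODE drift, invariant density and forecast\\
$W_1$ & Wasserstein distance of order one\\
\bottomrule
\end{tabular}
\end{table}

\section{Methodology}
We observe a bounded solution of $\dot X=f(X)$ at the points
\[
x_i=X(i\Delta_N),\qquad i=0,\dots,N,
\]
where $\Delta_N\to0$ and $T_N\to\infty$. We look for models with the following features:
\begin{itemize}
\item a deterministic autonomous drift, given by a formula in the data;
\item convergence to the true flow on bounded windows;
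\item forecasts that remain close to the true attractor for all time;
\item correct long-time averages.
\end{itemize}

\subsection{SGPRODE model}
Let $K(x,y)=k(|x-y|)$ be the Mat\'ern kernel with $k(0)=1$ and spectral density proportional to $(1+|\xi|^2)^{-\nu-m/2}$, where $\nu>1$. The kernel of \cite{PGR} has $\nu=3/2$. Put $B_N=\{x_0,\dots,x_{N-1}\}$, $\bar K=K(B_N,B_N)$ and $\Psi_N(x_i)=(x_{i+1}-x_i)/\Delta_N$. The posterior mean and variance are
\begin{equation}\label{eq:gp}
\mu_N(x)=K(x,B_N)\bar K^+\Psi_N(B_N),\qquad
\sigma_N^2(x)=1-K(x,B_N)\bar K^+K(B_N,x).
\end{equation}
The GPRODE forecast solves $\dot E=\mu_N(E)$. We also use the posterior covariance of the gradient,
\begin{equation}\label{eq:S}
S_N(x)=s_0I-\nabla_xK(x,B_N)\,\bar K^+\,\nabla_xK(x,B_N)^\top,\qquad s_0=-k''(0).
\end{equation}
It is an $m\times m$ matrix with $0\le S_N\le s_0I$. For $\kappa\ge1$, the SGPRODE model is
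\begin{equation}\label{eq:F}
\dot E=F_N(E),\qquad F_N=\mu_N-\tfrac12\,\psi_\kappa(S_N)\,\nabla\sigma_N^2,\qquad
\psi_\kappa(\lambda)=\frac{\log(1+e^{\kappa^2}\lambda)}{\kappa\lambda}.
\end{equation}
The function $\psi_\kappa$ extends analytically to $\lambda=0$ and acts on the eigenvalues of $S_N$. The field $F_N$ is bounded and $C^1$. Training is the same as for GPRODE, and one evaluation costs $O(mN^2+m^2N+m^3)$.

The idea behind \eqref{eq:F} is as follows. With infinite data, the Jacobian on the attractor is learned exactly on the null space of the gradient covariance. The correction leaves that space alone, and damps an eigendirection with eigenvalue $\lambda$ at rate $\lambda\psi_\kappa(\lambda)$. No lower bound on the nonzero eigenvalues is available, so some directions may receive only moderate damping. This is dangerous, because damping part of a stable non-normal system can destabilise it. The logarithm removes the danger by giving almost equal damping to comparable eigenvalues.

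In Appendix A we prove that, if $\Lambda$ is exponentially stable, then for large $\kappa$ and large $N$ every forecast starting in a fixed neighbourhood of $\Lambda$ satisfies
\begin{equation}\label{eq:main}
\dist(E(t),\Lambda)+|\dot E(t)-f(E(t))|\le C\big(e^{-ct}\dist(E(0),\Lambda)+\delta_N\big)\qquad\text{for all }t\ge0 .
\end{equation}
Thus the forecast solves the true equation, up to the regression error, forever.

\subsection{CKODE model}
Estimate \eqref{eq:main} does not say how the forecast is distributed over $\Lambda$. To control this, we first close the record into a loop. Choose $n\le N/2$ minimising $\ell_N=|x_n-x_N|$. Let $\Gamma$ be the polygonal path that visits $x_n,\dots,x_N$, taking time $\Delta_N$ on each segment, and then returns to $x_n$ along a straight line at unit speed. Let $T_\Gamma$ be its period and $\alpha_N$ its time-average measure.

Let $G$ be the probability density proportional to $(1-|z|^2)_+^3$, and put $G_h(z)=h^{-m}G(z/h)$. For a bandwidth $h_N>0$, define
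\begin{equation}\label{eq:u}
p_N(x)=\frac1{T_\Gamma}\int_0^{T_\Gamma}G_{h_N}(x-\Gamma(s))\,ds,\qquad
u_N(x)=\frac1{T_\Gamma\,p_N(x)}\int_0^{T_\Gamma}G_{h_N}(x-\Gamma(s))\,\dot\Gamma(s)\,ds .
\end{equation}
The CKODE model is $\dot Y=u_N(Y)$ on the open set $\{p_N>0\}$. The integrands are piecewise polynomials in $s$, so one evaluation costs $O(mN)$.

In Appendix B we prove that this flow preserves $p_N$. We deduce that, if $\alpha$ is ergodic, $h_N\to0$ and $Y(0)$ has density $p_N$, then
\begin{equation}\label{eq:clim}
\lim_{N\to\infty}\mathbb E\,W_1\Big(\lim_{M\to\infty}\frac1M\int_0^M\delta_{Y(t)}\,dt,\ \alpha\Big)=0 .
\end{equation}
Here $\delta_{Y(t)}$ is a Dirac mass, and the horizon tends to infinity \emph{before} the number of data does. With a very small bandwidth the model merely replays the record. The theorem also covers slowly decreasing bandwidths, for which many passages of the trajectory are averaged and the forecast may start from unobserved states. In that regime the two models can be run in sequence, as in Algorithm~\ref{alg}. This gives GP accuracy at short times and correct statistics at long times.

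\begin{algorithm}[h]
\caption{Training and prediction}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data $x_0,\dots,x_N$, initial state, gain $\kappa$, bandwidth $h_N$, switching time $M_N$.
\State Assemble $\mu_N$, $\sigma_N^2$, $S_N$ and $F_N$ from \eqref{eq:gp}--\eqref{eq:F}.
\State Close the record into the loop $\Gamma$ and assemble $u_N$ from \eqref{eq:u}.
\State Solve $\dot E=F_N(E)$ on $[0,M_N]$. For SGPRODE alone, take $M_N=\infty$ and stop.
\State Draw $\xi$ with density $G$ and solve $\dot Y=u_N(Y)$ from $Y(0)=E(M_N)+h_N\xi$.
\end{algorithmic}
\end{algorithm}

\section{Applications}
The test cases below are analytical.

\subsection{Limit cycles}
Consider $\dot r=-(r-R)$, $\dot\vartheta=\omega(\vartheta)$ in polar coordinates, observed on its cycle $r=R$. Appendix C gives, for every $\nu>1$, a trigonometric polynomial $\omega>0$ for which GPRODE learns a repelling cycle for all large $N$. The projected equation of \cite{PGR} fails in the same way when the cycle is a parallel of the sphere. By contrast, SGPRODE satisfies \eqref{eq:main} on the same data.

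\subsection{Latent and delay coordinates}
Suppose that $B$ lies in a smooth submanifold $\mathcal M$ to which $f$ is tangent, and that we observe $\iota(X(t))$ for a smooth embedding $\iota$ of $\mathcal M$ in a Euclidean space. For instance, $\iota$ may be an encoder with values in a sphere, or a delay embedding of a scalar signal \cite{Takens}. Extend $\iota_*f$ to a tubular neighbourhood so that the normal coordinate decays like $e^{-t}$, and cut it off. If $\Lambda$ is exponentially stable, or is a hyperbolic attractor, within $\mathcal M$, then $\iota(\Lambda)$ has the same property for the extension. The extension generates the observed data, so Theorem~\ref{thm:stab} applies. The algorithm needs no knowledge of $\mathcal M$ or of its dimension.

\subsection{Lorenz attractors}
The classical Lorenz attractor carries an ergodic physical measure \cite{Tucker}, so \eqref{eq:clim} holds for every trajectory in the basin of that measure. The same is true of the contracting Lorenz attractors of Rovella \cite[Theorem C]{Araujo}. Flows of the latter type can be statistically unstable under perturbations that are small in $C^3$ \cite{AK}. For them, even a $C^3$ bound on the regression error cannot imply correct statistics, yet Theorem~\ref{thm:clim} applies.

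\section{Conclusion}
The posterior mean of a GP does not preserve stability, but the posterior covariance contains enough information to restore it for every exponentially stable attractor. Correct infinite-time statistics can be obtained from one trajectory under ergodicity alone.

The results have limitations. The thresholds on $\kappa$ and $N$ depend on $f$ and are not explicit. Exponential stability is a real restriction, and we do not claim it for the Lorenz attractors. The CKODE guarantee concerns most initial states rather than all of them, and its rate depends on that of the ergodic theorem. Finally, we analyse the exact flows of the learned equations; time discretisation and numerical performance are left for future work.

\appendix
\section{Theoretical analysis of SGPRODE}
The analysis has three steps. We identify the infinite-data limit, prove that the linearised error of the corrected drift decays, and then return to the nonlinear model with finite data. The letters $C,c$ denote positive constants that never depend on $N$.

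\subsection{Proof of convergence: the infinite-data limit}
\begin{assumption}\label{as:1}
The drift $f$ is smooth with compact support, $\nu>1$, $\Delta_N\to0$ and $T_N\to\infty$.
\end{assumption}
Compact support is no restriction, since $f$ can be cut off away from the compact set $B$.

Let $H$ be the reproducing kernel Hilbert space of $K$. It equals $H^{\nu+m/2}(\R^m)$ with an equivalent norm \cite{Wen}. By the Fourier representation, the map $x\mapsto k_x=K(x,\cdot)\in H$ has bounded, uniformly continuous derivatives of every order less than $\nu$. Let $P_N$ be the orthogonal projection onto the functions that vanish on $B_N$, and let $P$ be the orthogonal projection onto $H_0=\{g\in H:g|_B=0\}$. Both act on vector fields componentwise. Extending $\Psi_N$ as $(\phi_{\Delta_N}-\mathrm{id})/\Delta_N$, we can rewrite \eqref{eq:gp} and \eqref{eq:S} as
\begin{equation}\label{eq:proj}
\mu_N=(I-P_N)\Psi_N,\quad \sigma_N(x)=\|P_Nk_x\|,\quad
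\tfrac12\partial_j\sigma_N^2(x)=\langle P_Nk_x,\partial_jk_x\rangle,\quad
S_N(x)_{ij}=\langle P_N\partial_ik_x,\partial_jk_x\rangle .
\end{equation}
Define $\mu$, $\sigma$, $S_x$ and $F$ in the same way, with $P$ and $f$ in place of $P_N$ and $\Psi_N$. For $y\in B$ set
\[
L_y=\log(I+e^{\kappa^2}S_y),\qquad Z_y=D\mu(y)-Df(y),\qquad R_y=Z_y-\kappa^{-1}L_y .
\]

\begin{proposition}\label{prop:lim}
Let Assumption~\ref{as:1} hold and fix $\kappa$.
\begin{enumerate}
\item We have $\delta_N\to0$, $\mu_N\to\mu$ in $H$, and $|\mu_N-f|\le C\delta_N$ on $B$.
\item We have $F=f$ on $B$ and $F_N\to F$ locally uniformly. If $\nu>3$, the convergence holds locally in $C^2$.
\item For $y\in B$ and $|v|\le r$,
\begin{equation}\label{eq:exp}
|F_N(y+v)-f(y)-(Df(y)+R_y)v|\le C\delta_N+\epsilon(N,r)|v|,
\end{equation}
where $\epsilon(N,r)$ is bounded and tends to $0$ as $(N,r)\to(\infty,0)$.
\end{enumerate}
\end{proposition}
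\begin{proof}
1. The fill distance of $B_N$ in $B$ tends to zero, because $B$ is compact, $T_N\to\infty$ and $\Delta_N\to0$. Since $\sigma_N(x)\le\|k_x-k_{x_i}\|\le C|x-x_i|$, we get $\delta_N\to0$. The $k_x$ with $x\in B$ span a dense subspace of $H_0^\perp$, and $P_N$ is the identity on $H_0$. Hence $P_N\to P$ strongly. Taylor's formula gives
\[
\Psi_N-f=\Delta_N\int_0^1(1-s)\,(Df\,f)\circ\phi_{s\Delta_N}\,ds,
\]
so $\|\Psi_N-f\|\le C\Delta_N$. The remaining claims follow from $\mu_N-f=-P_Nf+(I-P_N)(\Psi_N-f)$ and $|P_Nf(x)|\le\|f\|\sigma_N(x)$.

2. On $B$ we have $Pk_x=0$, so $\mu=f$ and $\nabla\sigma^2=0$ there. Strong convergence of projections is uniform on compact subsets of $H$. Apply this to \eqref{eq:proj}. Two further derivatives of \eqref{eq:proj} involve at most third derivatives of $k_x$.

3. Put $x=y+v$. Then
\begin{align*}
\mu_N(x)&=\mu_N(y)+\int_0^1D\mu_N(y+sv)v\,ds,\\
\tfrac12\partial_j\sigma_N^2(x)&=\langle P_Nk_y,\partial_jk_x\rangle+\int_0^1\langle P_N\partial_vk_{y+sv},\partial_jk_x\rangle\,ds .
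\end{align*}
Up to errors of the size allowed in \eqref{eq:exp}, these are $f(y)+D\mu(y)v$ and $(S_yv)_j$. The matrices $\psi_\kappa(S_N(x))$ are bounded, and tend to $\psi_\kappa(S_y)$ uniformly as $(N,r)\to(\infty,0)$. Finally, $\psi_\kappa(S_y)S_y=\kappa^{-1}L_y$.
\end{proof}

\subsection{Proof of stability: the linearised equation}
\begin{assumption}\label{as:2}
The set $\Lambda$ is exponentially stable: there are $C_0,a,r_0>0$ such that
\[
\dist(\phi_tx,\Lambda)\le C_0e^{-at}\dist(x,\Lambda)\qquad\text{whenever }t\ge0\text{ and }\dist(x,\Lambda)\le r_0 .
\]
\end{assumption}
The data depend only on $f|_B$. It is therefore enough that \emph{some} smooth field agreeing with $f$ on $B$ has this property.

Let $\Pi_y$ be the orthogonal projection onto the range of $S_y$. We do not assume that its rank is constant, or that it is continuous in $y$.

\begin{proposition}\label{prop:geo}
Under Assumptions~\ref{as:1} and \ref{as:2}, there are $C_1,b>0$ such that, for $y\in\Lambda$ and $v\in\R^m$:
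\begin{enumerate}
\item $|Z_yv|\le\|f\|\,|S_y^{1/2}v|$.
\item For all $t\in\R$, $\|D\phi_t(y)\|\le C_1e^{b|t|}$ and $|S_{\phi_ty}^{1/2}D\phi_t(y)v|\le C_1e^{b|t|}|S_y^{1/2}v|$. In particular, $D\phi_t(y)$ maps $\ker S_y$ onto $\ker S_{\phi_ty}$.
\item For all $t\ge0$, $|\Pi_{\phi_ty}D\phi_t(y)v|\le C_1e^{-at}|v|$.
\end{enumerate}
\end{proposition}
\begin{proof}
All three points use the identity
\begin{equation}\label{eq:dual}
|S_y^{1/2}v|=\|P\partial_vk_y\|=\sup\{Dg(y)v:\ g\in H_0,\ \|g\|\le1\}.
\end{equation}

1. Apply \eqref{eq:dual} to the components of $\mu-f=-Pf$.

2. The first bound is Gr\"onwall's inequality. For the second, note that $B=X([0,\infty))\cup\Lambda$. Either $B=\Lambda$, or $X([0,1])$ is disjoint from $\Lambda$. Take $\chi\in C_c^\infty$ equal to $1$ near $\Lambda$ and, in the second case, equal to $0$ on $X([0,1])$. For $g\in H_0$ and $|t|\le1$, the function $\tilde g=\chi\,(g\circ\phi_t)$ vanishes on $B$. Smooth cutoffs and changes of variables are bounded on Sobolev spaces, so $\|\tilde g\|\le C\|g\|$. Since $D\tilde g(y)v=Dg(\phi_ty)D\phi_t(y)v$, identity \eqref{eq:dual} gives the claim for $|t|\le1$. Iteration gives it for all $t$.

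3. For small $s>0$, let $z_s\in\Lambda$ be a nearest point to $\phi_t(y+sv)$. Their distance is at most $C_0e^{-at}s|v|$. Along a subsequence $s\to0$, the quotients $(z_s-\phi_ty)/s$ therefore converge to a vector $w$ with $|D\phi_t(y)v-w|\le C_0e^{-at}|v|$. Every $g\in H_0$ is $C^1$ and vanishes at $z_s$ and at $\phi_ty$, so $Dg(\phi_ty)w=0$. By \eqref{eq:dual}, $\Pi_{\phi_ty}w=0$.
\end{proof}

The next proposition is the core of the argument.

\begin{proposition}\label{prop:lin}
Under Assumptions~\ref{as:1} and \ref{as:2}, there is $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ and $y\in\Lambda$, every solution of
\begin{equation}\label{eq:var}
\dot v=\big(Df(\phi_ty)+R_{\phi_ty}\big)v
\end{equation}
satisfies $|R_{\phi_ty}v(t)|\le C_\kappa e^{-ct}|v(0)|$ for $t\ge0$, with constants independent of $y$.
\end{proposition}
\begin{proof}
In this proof only $C_\kappa$ may depend on $\kappa$.

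\emph{Step 1: a weighted linear flow.} Put $\theta=a/(8(a+b))\le1/8$. For $z\in\Lambda$ define
\[
A_t(z)=e^{\theta L_{\phi_tz}}\,\Pi_{\phi_tz}\,D\phi_t(z)\,e^{-\theta L_z}:\ \operatorname{ran}S_z\to\operatorname{ran}S_{\phi_tz}.
\]
The null spaces are invariant, so $A_{t+s}(z)=A_s(\phi_tz)A_t(z)$. Use orthonormal eigenbases of the two ranges. Denote the eigenvalues of $S_z,L_z$ by $\lambda_j,l_j$, and those at $\phi_tz$ by $\lambda_i',l_i'$. Let $D_{ij}$ be the entries of $\Pi_{\phi_tz}D\phi_t(z)$, so that $(A_t)_{ij}=D_{ij}e^{\theta(l_i'-l_j)}$.

Point 2 of Proposition~\ref{prop:geo} gives $|D_{ij}|\le C_1e^{b|t|}$ and $\sqrt{\lambda_i'}\,|D_{ij}|\le C_1e^{b|t|}\sqrt{\lambda_j}$. Since $e^{l_j}=1+e^{\kappa^2}\lambda_j$, it follows that
\begin{equation}\label{eq:ent}
|D_{ij}|\le C_1e^{b|t|}\min\{1,\ e^{-(l_i'-l_j)/2}\}.
\end{equation}
Hence $\|A_t\|\le mC_1e^{b|t|}$ for all real $t$. For $t\ge0$ we also have $|D_{ij}|\le C_1e^{-at}$, and we claim that
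\begin{equation}\label{eq:band}
|(A_t)_{ij}|\le C_1e^{-at/2}e^{-\theta|l_i'-l_j|}.
\end{equation}
This is immediate if $l_i'\le l_j$. Otherwise, take the geometric mean of the bound $C_1e^{-at}$ and \eqref{eq:ent}, with weights $1-4\theta$ and $4\theta$. This gives $|D_{ij}|\le C_1e^{-at/2}e^{-2\theta(l_i'-l_j)}$, and \eqref{eq:band} follows.

\emph{Step 2: a Lyapunov form that almost commutes with $L$.} Let $Q_z=\int_0^\infty A_t(z)^\top A_t(z)\,dt$. By \eqref{eq:band}, and by the bound on $A_t(z)^{-1}=A_{-t}(\phi_tz)$ for $0\le t\le1$,
\[
cI\le Q_z\le CI,\qquad |(Q_z)_{jk}|\le Ce^{-\theta|l_j-l_k|}.
\]
Dropping the subscript $z$, we have for $w\in\operatorname{ran}S$
\[
\langle Qw,Lw\rangle-\langle QL^{1/2}w,L^{1/2}w\rangle=\tfrac12\sum_{j,k}Q_{jk}\big(\sqrt{l_j}-\sqrt{l_k}\big)^2w_jw_k .
\]
As $(\sqrt{l_j}-\sqrt{l_k})^2\le|l_j-l_k|$, the coefficients on the right are bounded independently of $\kappa$. Therefore
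\begin{equation}\label{eq:gard}
\langle Qw,Lw\rangle\ge c\langle Lw,w\rangle-C|w|^2 .
\end{equation}

\emph{Step 3: decay.} Let a subscript $t$ on $L,\Pi,Q,R,S,Z$ mean evaluation at $\phi_ty$. Along this orbit $\Pi_t$ is continuous, because $\ker S_t=D\phi_t(y)\ker S_y$. Put $w=e^{\theta L_t}\Pi_tv$ and $\zeta=D\phi_t(y)^{-1}v$. Then
\[
W(t):=\langle Q_tw,w\rangle=\int_t^\infty\big|e^{\theta L_s}\Pi_sD\phi_s(y)\zeta(t)\big|^2ds .
\]
Since $\dot\zeta=D\phi_t(y)^{-1}R_tv$, differentiation gives
\[
\dot W=-|w|^2+2\langle Q_tw,e^{\theta L_t}\Pi_tZ_tv\rangle-2\kappa^{-1}\langle Q_tw,L_tw\rangle .
\]
By point 1 of Proposition~\ref{prop:geo},
\[
|e^{\theta L_t}\Pi_tZ_tv|\le\|f\|(1+e^{\kappa^2}s_0)^\theta\,|S_t^{1/2}e^{-\theta L_t}w|\le C|S_t^{1/4}w|.
\]
The last inequality holds because, for $0<\lambda\le s_0$,
\[
\lambda^{1/2}\Big(\frac{1+e^{\kappa^2}s_0}{1+e^{\kappa^2}\lambda}\Big)^\theta\le s_0^\theta\lambda^{1/2-\theta}\le C\lambda^{1/4}.
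\]
Now use Young's inequality and \eqref{eq:gard}. For large $\kappa$ we obtain, in an eigenbasis of $S_t$,
\[
\dot W\le-\tfrac12|w|^2+\sum_j\big(C_2\sqrt{\lambda_j}-c_2\,\kappa^{-1}l_j\big)w_j^2 .
\]
Put $\lambda_*=(4C_2)^{-2}$. If $\lambda_j\le\lambda_*$, the bracket is at most $1/4$. If $\lambda_*<\lambda_j\le s_0$, then $\kappa^{-1}l_j\ge\kappa+\kappa^{-1}\log\lambda_*$, so the bracket is negative for large $\kappa$. Thus $\dot W\le-\frac14|w|^2\le-cW$. The result follows from $|R_tv|=|R_t\Pi_tv|\le C_\kappa|w|$ and $|w(0)|\le C_\kappa|v(0)|$.
\end{proof}

\subsection{Proof of stability: the nonlinear equation}
A \emph{hyperbolic attractor} is a compact, transitive, asymptotically stable invariant set without equilibria, on which the linearised flow has a uniformly hyperbolic splitting $\mathcal E^s\oplus\R f\oplus\mathcal E^u$. It contains the local weak unstable manifolds of its points. These are uniformly $C^1$ discs tangent to $\mathcal E^{cu}=\R f\oplus\mathcal E^u$.

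We use the following classical facts \cite[Chapter 5]{FH}, \cite[Section 5]{BR}. A hyperbolic attractor of a $C^2$ field has a neighbourhood $U$ such that every field close enough in $C^2$ has a hyperbolic attractor attracting $U$. The two attractors are orbit equivalent, through a homeomorphism that tends to the identity with the perturbation. The time averages of Lebesgue-almost every point of $U$ converge to one measure, the SRB measure, which depends weakly continuously on the field.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{as:1} hold and let $E$ solve \eqref{eq:F}.
\begin{enumerate}
\item If $E(0)\in B$, then $|E(t)-\phi_tE(0)|\le\delta_Ne^{Ct}$ for $t\ge0$, with $C$ depending on $\kappa$. Moreover, for every $\varepsilon>0$, all $\kappa\ge\kappa_1(\varepsilon)$ and all $N\ge N_1(\varepsilon,\kappa)$, every such forecast satisfies $\sup_{t\ge0}\dist(E(t),B)\le\varepsilon$.
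\item Let Assumption~\ref{as:2} hold. For every $\kappa\ge\kappa_0$ there are $r,C,c,N_0>0$ such that \eqref{eq:main} holds whenever $N\ge N_0$ and $\dist(E(0),\Lambda)\le r$. For large $N$ this includes $E(0)=x_N$.
\item Let $\Lambda$ be a hyperbolic attractor and $\nu>3$. Then Assumption~\ref{as:2} holds. For every $\kappa\ge\kappa_0$ there is a neighbourhood $U$ of $\Lambda$ such that, for large $N$, the field $F_N$ has a hyperbolic attractor attracting $U$. It is orbit equivalent to $\Lambda$ through a homeomorphism that tends to the identity. The time averages of almost every forecast in $U$ converge to its SRB measure, which converges weakly to the SRB measure of $f$ as $N\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By \eqref{eq:exp},
\begin{equation}\label{eq:lip}
|F_N(x)-f(y)|\le C(\delta_N+|x-y|)\qquad(x\in\R^m,\ y\in B).
\end{equation}
The set $B$ is forward invariant, so Gr\"onwall's inequality gives the first claim.

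Outside $B$ the function $\sigma^2$ is positive, since $H_0$ contains the bump functions supported there. It is also smooth there. Indeed, given $x_*\notin B$, take $\chi\in C_c^\infty$ equal to $1$ on $B$ and to $0$ near $x_*$. Then $\sigma^2(x)=1-\|(I-P)(\chi k_x)\|^2$, and $x\mapsto\chi k_x$ is smooth near $x_*$.

By Sard's theorem, $\sigma^2$ has a regular value $\eta>0$ smaller than its minimum on $\{\dist(\cdot,B)=\varepsilon\}$. The function $\psi_\kappa$ is decreasing, so
\[
F\cdot\nabla\sigma^2\le\mu\cdot\nabla\sigma^2-\tfrac12\psi_\kappa(s_0)|\nabla\sigma^2|^2 .
\]
Since $\psi_\kappa(s_0)\to\infty$, the right side is negative on the compact set $\{\sigma^2=\eta,\ \dist(\cdot,B)\le\varepsilon\}$ for large $\kappa$. By Proposition~\ref{prop:lim}, so is $F_N\cdot\nabla\sigma^2$ for large $N$. A forecast that starts on $B$, where $\sigma=0$, cannot reach this level set. Hence it cannot reach distance $\varepsilon$.

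2. Fix $\kappa\ge\kappa_0$ and write $d(x)=\dist(x,\Lambda)$. Choose $t_1$ with $C_0e^{-at_1}\le1/2$ and put $V(x)=\int_0^{t_1}d(\phi_sx)\,ds$. The set $\Lambda$ is invariant and the maps $\phi_{\pm s}$ are Lipschitz, so $V$ is Lipschitz and $cd\le V\le Cd$. Its derivative along the true flow is $d(\phi_{t_1}x)-d(x)$, which is at most $-cV(x)$ if $d(x)\le r_0$. Hence, as long as $d(E)\le r_0$,
\begin{equation}\label{eq:V}
\frac{d}{dt}V(E)\le-cV(E)+C|F_N(E)-f(E)|\qquad\text{for almost every }t.
\end{equation}

Let $t_0$ be a time to be chosen. Constants denoted by $C'$ may depend on $t_0$, while $C$ and $c$ do not. Suppose that $d_0=d(E(0))\le r'$, and let $y\in\Lambda$ be a nearest point to $E(0)$. Put $z(t)=E(t)-\phi_ty$, and let $v$ solve \eqref{eq:var} with $v(0)=z(0)$. On $[0,t_0]$, Gr\"onwall's inequality with \eqref{eq:lip} and then with \eqref{eq:exp} gives
\[
|z|\le C'(d_0+\delta_N),\qquad|z-v|\le C'(\delta_N+\epsilon d_0).
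\]
Here and below, $\epsilon\to0$ as $(N,r')\to(\infty,0)$ for fixed $t_0$. In particular $d(E)\le r_0$ on $[0,t_0]$ when $r'$ is small and $N$ is large. Using \eqref{eq:exp} again, Taylor's formula for $f$, and Proposition~\ref{prop:lin}, we get
\[
|F_N(E)-f(E)|\le|R_{\phi_ty}v|+C'(\delta_N+\epsilon d_0)\le Ce^{-ct}d_0+C'(\delta_N+\epsilon d_0).
\]
Integration of \eqref{eq:V}, with a smaller $c$ if necessary, yields
\[
V(E(t_0))\le(Ce^{-ct_0}+C'\epsilon)\,V(E(0))+C'\delta_N .
\]
Choose $t_0$ with $Ce^{-ct_0}\le1/4$, and then $r'$ and $N_0$ with $C'\epsilon\le1/4$. Fix a sublevel set of $V$, at a positive level, contained in $\{d\le r'\}$. After increasing $N_0$, the time-$t_0$ map sends this set into itself. For $E(0)$ in it, induction gives
\[
V(E(jt_0))\le2^{-j}V(E(0))+2C'\delta_N .
\]
The bound on $|z|$ covers the intermediate times. Finally, \eqref{eq:lip} gives $|F_N-f|\le C(\delta_N+d)$, which completes the proof of \eqref{eq:main}.

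3. Let $\pi^s$ and $\pi^{cu}$ be the projections associated with $\mathcal E^s\oplus\mathcal E^{cu}$. The weak unstable discs lie in $\Lambda$. For fixed $t$, and uniformly in $y\in\Lambda$, it follows that
\[
d(\phi_t(y+v))\le|\pi^sD\phi_t(y)v|+o(|v|).
\]
So for one large $t$ the map $\phi_t$ halves all small distances to $\Lambda$. This gives Assumption~\ref{as:2}.

The field $F$ is $C^2$. On $\Lambda$ it equals $f$, and its variational equation is \eqref{eq:var}. Letting $N\to\infty$ in point 2 shows that $\Lambda$ is asymptotically stable for $F$.

Functions in $H_0$ vanish on the weak unstable discs. By \eqref{eq:dual}, $\mathcal E^{cu}\subset\ker S$, and so $R=0$ on $\mathcal E^{cu}$. The linearised flows of $F$ and $f$ thus agree on $\mathcal E^{cu}$. Now let $v$ solve \eqref{eq:var} with $v(0)\in\mathcal E^s_y$, and put
\[
q=\int_0^\infty D\phi_s(y)^{-1}\pi^{cu}R_{\phi_sy}v(s)\,ds\in\mathcal E^{cu}_y .
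\]
The integral converges by Proposition~\ref{prop:lin}, since the backward flow is bounded on $\mathcal E^{cu}$. By Duhamel's formula and the same proposition, both components of the solution $v(t)-D\phi_t(y)q$ are at most $Ce^{-ct}|v(0)|$. No nonzero vector of $\mathcal E^{cu}$ decays. The decaying vectors therefore form an invariant, uniformly contracted complement of $\mathcal E^{cu}$.

Hence $\Lambda$ is a hyperbolic attractor of $F$. Its SRB measure is that of $f$, because it is the unique equilibrium state for minus the unstable expansion rate \cite{BR}, and this rate is unchanged. Since $F_N\to F$ in $C^2$, the facts recalled above give the claim.
\end{proof}

\section{Theoretical analysis of CKODE}
In this section neither smoothness nor stability is needed.

\begin{assumption}\label{as:3}
The drift $f$ is bounded and Lipschitz, $X$ is bounded, $\Delta_N\to0$ and $T_N\to\infty$. The measures $T^{-1}\int_0^T\delta_{X(t)}dt$ converge weakly to a measure $\alpha$ that is ergodic for $\phi_t$.
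\end{assumption}
The existence of $\alpha$ is assumed in \cite[Appendix B]{PGR}; we add that invariant sets have measure $0$ or $1$. For any compactly supported ergodic measure, almost every initial state satisfies the assumption. Define
\[
e_\tau(x)=W_1\Big(\frac1\tau\int_0^\tau\delta_{\phi_tx}\,dt,\ \alpha\Big),\qquad \bar e(\tau)=\int e_\tau\,d\alpha,\qquad
\alpha^Y_M=\frac1M\int_0^M\delta_{Y(t)}\,dt .
\]
By Birkhoff's theorem, $\bar e(\tau)\to0$ as $\tau\to\infty$.

\begin{theorem}\label{thm:clim}
Let Assumption~\ref{as:3} hold and let $h_N\to0$. Then $\varepsilon_N=h_N+\Delta_N+\ell_N$ and $W_1(\alpha_N,\alpha)$ tend to zero. Let $\dot Y=u_N(Y)$, where $Y(0)$ has density $p_N$.
\begin{enumerate}
\item Almost surely, $Y$ exists for all $t\ge0$ and $\sup_t\dist(Y(t),B)\le C\varepsilon_N$. Each $Y(t)$ has density $p_N$.
\item $\mathbb E|Y(t)-\phi_tY(0)|\le C\varepsilon_N\,te^{L_ft}$.
\item The limit $\alpha^Y_\infty=\lim_{M\to\infty}\alpha^Y_M$ exists almost surely. For every $\tau\in(0,\infty)$ and $M\in[\tau,\infty]$,
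\[
\mathbb E\,W_1(\alpha^Y_M,\alpha)\le\bar e(\tau)+C(1+\tau)e^{L_f\tau}\big(\varepsilon_N+W_1(\alpha_N,\alpha)\big)+\frac{C\tau}M .
\]
Thus the left side tends to zero as $N,M\to\infty$ in any order, and \eqref{eq:clim} holds.
\item Suppose instead that $Y(0)=z_N+h_N\xi$, where $\xi$ has density $G$ and is independent of $z_N$, and the law $\beta_N$ of $z_N$ satisfies $W_1(\beta_N,\alpha_N)=o(h_N)$. With probability tending to one, $Y$ exists for all time, obeys the distance bound in point 1, and has a limit $\alpha^Y_\infty$. Moreover, $W_1(\alpha^Y_\infty,\alpha)\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
The points $x_i$ with $i\le N/2$ become dense in $B$, so $\ell_N\to0$. For continuous $\varphi$, Assumption~\ref{as:3} gives
\[
\sup_{t\le T_N}\Big|\int_0^t\Big(\varphi(X(s))-\int\varphi\,d\alpha\Big)ds\Big|=o(T_N).
\]
Also $T_\Gamma\ge T_N/2$, and apart from its closing segment $\Gamma$ follows $X$ within $C\Delta_N$. Hence $\alpha_N\to\alpha$ weakly. The supports are uniformly bounded, so the convergence holds in $W_1$.

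1. Since $\Gamma$ is closed,
\[
\operatorname{div}(p_Nu_N)(x)=-\frac1{T_\Gamma}\int_0^{T_\Gamma}\frac{d}{ds}G_{h_N}(x-\Gamma(s))\,ds=0 .
\]
The set $\Omega=\{p_N>0\}$ is the open $h_N$-neighbourhood of $\Gamma$, so it lies within $C\varepsilon_N$ of $B$. On $\Omega$ the field $u_N$ is $C^2$ and bounded by $\max(1,\|f\|_\infty)$. Let $\Phi_t$ be its flow and $t_+(x)$ its maximal existence time. Liouville's formula gives $p_N(\Phi_tx)\det D\Phi_t(x)=p_N(x)$ for $t<t_+(x)$. By a change of variables, for every $\tau>0$,
\[
\int_\Omega\int_0^{\min(\tau,t_+(x))}\Big|\frac{d}{dt}\log p_N(\Phi_tx)\Big|\,dt\ p_N(x)\,dx\le\tau\|u_N\|_\infty\|\nabla p_N\|_{L^1}<\infty .
\]
If $t_+(x)<\infty$, the orbit tends to $\partial\Omega$ and $\log p_N\to-\infty$ along it. Hence $t_+=\infty$ almost everywhere. The law of $Y(t)$ is then a probability measure dominated by $p_N\,dx$, so it equals $p_N\,dx$.

2. On the data segments, $|\dot\Gamma-f(\Gamma)|\le C\Delta_N$. The closing segment has unit speed and lasts for a time $\ell_N$. Therefore
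\[
\int|u_N-f|\,p_N\,dx\le\frac1{T_\Gamma}\int_0^{T_\Gamma}\!\!\int G_{h_N}(x-\Gamma(s))\,|\dot\Gamma(s)-f(x)|\,dx\,ds\le C\varepsilon_N .
\]
Gr\"onwall's inequality for the \emph{true} drift gives
\[
|Y(t)-\phi_tY(0)|\le e^{L_ft}\int_0^t|u_N-f|(Y(s))\,ds .
\]
Take expectations and use point 1.

3. The limit exists by Birkhoff's theorem for the invariant density $p_N$. For finite $M$, cut $[0,M]$ into intervals of length $\tau$ and a shorter remainder. By point 1, the empirical measures of $Y$ on the full intervals all have the same law. Convexity of $W_1(\cdot,\alpha)$ and point 2 give
\[
\mathbb E\,W_1(\alpha^Y_M,\alpha)\le\mathbb E\,W_1(\alpha^Y_\tau,\alpha)+\frac{C\tau}M
\le\int e_\tau\,p_N\,dx+C\varepsilon_N\tau e^{L_f\tau}+\frac{C\tau}M .
\]
The function $e_\tau$ has Lipschitz constant at most $e^{L_f\tau}$, and $W_1(p_N\,dx,\alpha)\le h_N+W_1(\alpha_N,\alpha)$. This proves the inequality, and dominated convergence extends it to $M=\infty$. For the last claim, let $N,M\to\infty$ first and $\tau\to\infty$ afterwards.

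4. We have $\|G_h(\cdot-z)-G_h(\cdot-z')\|_{L^1}\le\|\nabla G\|_{L^1}|z-z'|/h$. Hence the density $\beta_N*G_{h_N}$ of $Y(0)$ differs from $p_N=\alpha_N*G_{h_N}$ by $o(1)$ in $L^1$. The claim follows from points 1 and 3.
\end{proof}

Point 4 justifies Algorithm~\ref{alg} under Assumptions~\ref{as:1} and \ref{as:3}. Let $E(0)$ be a new state with law $\alpha$. Put $M_N=(4C)^{-1}\log(1/\delta_N)$, with $C$ as in point 1 of Theorem~\ref{thm:stab}. The forecast error is $O(\delta_N)$ on every fixed window. Since $\alpha$ is invariant, the law of $E(M_N)$ is within $\delta_N^{3/4}$ of $\alpha$ in $W_1$. Point 4 therefore applies to every $h_N\to0$ with $h_N^2\ge\delta_N+W_1(\alpha_N,\alpha)$.

\section{Instability of the uncorrected GPRODE}
\begin{theorem}\label{thm:neg}
For every $\nu>1$ and $R>0$ there is $f\in C_c^\infty(\R^2,\R^2)$ having the circle of radius $R$ as an exponentially stable cycle, with the following properties when $X$ lies on the cycle, $\Delta_N\to0$ and $T_N\to\infty$.
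\begin{enumerate}
\item The cycle has a neighbourhood $U$ such that, for all large $N$, every solution of $\dot E=\mu_N(E)$ starting in $U$, except those on one closed orbit, leaves $U$ and never returns.
\item If $R<1$ and the cycle is placed as a parallel of the unit sphere $\mathbb S^2$, the same holds on $\mathbb S^2$ for $\dot E=(I-EE^\top)\mu_N(E)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Near the circle, let $f$ be given by $\dot r=-(r-R)$, $\dot\vartheta=\omega(\vartheta)$, where $\omega=\sum\omega_ne^{in\vartheta}$ is a positive trigonometric polynomial. By Proposition~\ref{prop:lim}, $\mu_N\to\mu$ in $C^1$ and $\mu=f$ on the circle. A cycle with Floquet multiplier greater than one persists under small $C^1$ perturbations, and repels a fixed annulus on whose boundary the field points outwards. It is thus enough to choose $\omega$ so that the multiplier for $\mu$ exceeds one.

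The spectral representation and the Jacobi--Anger expansion give
\[
K(re^{i\vartheta},r'e^{i\vartheta'})=\sum_nc_n(r,r')e^{in(\vartheta-\vartheta')},\qquad
c_n(r,r')=c\int_{\R^2}\frac{J_n(r|\xi|)J_n(r'|\xi|)}{(1+|\xi|^2)^{\nu+1}}\,d\xi .
\]
The function $c_n(r,R)e^{in\vartheta}$ is a superposition of kernels centred on the circle, so it is orthogonal to $H_0$. The minimal-norm interpolant of $e^{in\vartheta}$ is therefore $c_n(r,R)e^{in\vartheta}/c_n(R,R)$. Its radial derivative on the circle is $b_ne^{in\vartheta}$, where
\[
b_n=b_{-n}=\frac12\frac{d}{dR}\log c_n(R,R).
\]
The substitution $\eta=R\xi$ gives
\[
Rb_n=\nu-(\nu+1)\int\frac{R^2}{R^2+|\eta|^2}\,d\pi_n(\eta),
\]
where $\pi_n$ is the probability measure with density proportional to $J_n(|\eta|)^2(R^2+|\eta|^2)^{-\nu-1}$. On bounded intervals, $J_n(t)=(1+o(1))(t/2)^n/n!$ uniformly as $n\to\infty$. Comparing a disc with a larger annulus shows that the $\pi_n$-mass of every bounded set tends to zero. Hence $Rb_n\to\nu$, while $Rb_0<\nu$.

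Consequently the numbers $a_n=\frac R2(b_{n+1}-b_{n-1})$ tend to zero and are not all zero. There is thus an integer $j\ge2$ with $a_j\ne ja_1$.

On the circle $f=iR\sum\omega_ne^{i(n+1)\vartheta}$. The radial derivative of the radial component of $\mu$ is therefore
\[
A(\vartheta)=\operatorname{Re}\sum_niR\,b_{n+1}\omega_ne^{in\vartheta}=\sum_nia_n\omega_ne^{in\vartheta}.
\]
Take $\omega=2+\cos\vartheta+s\sin j\vartheta$, with $s$ small. Then $A=a_1\omega'+s(a_j-ja_1)\cos j\vartheta$, and the logarithm of the multiplier is
\[
\int_0^{2\pi}\frac{A}{\omega}\,d\vartheta=s(a_j-ja_1)\int_0^{2\pi}\frac{\cos j\vartheta}{\omega}\,d\vartheta .
\]
As $s\to0$, the last integral tends to $2\pi(\sqrt3-2)^j/\sqrt3\ne0$. A small $s$ of the appropriate sign makes the expression positive.

2. Place the circle at height $z_0=\sqrt{1-R^2}$. By \eqref{eq:gp}, the limit $\mu$ is horizontal, is even in $z-z_0$, and coincides with the planar field at $z=z_0$. The unit normal to the circle within the sphere is $\mathbf n=z_0e_r-Re_z$. On the circle, $\mu\cdot x=0$ and $\mathbf n\cdot x=0$. The normal expansion rate of $\mu-(\mu\cdot x)x$ is therefore $\mathbf n\cdot D\mu\,\mathbf n=z_0^2A$. The multiplier again exceeds one, and we conclude as in point 1.
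\end{proof}

\end{document}
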